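# Unconstrained Online Learning with Local Gradient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobsen and Cutkosky (2023) obtain regret $\tilde O(G\|u\|\sqrt T+L\|u\|^2\sqrt T)$ in unbounded domains when $\|g_t\|\le G+L\|w_t\|$. Their algorithm must be told $G$ and $L$, must split each gradient into a constant and a linear part online, and does not allow faster growth. We remove all three restrictions. The leading term of our regret against $u$ involves only the gradients observed at iterates with $\|w_t\|<4\|u\|$, where $4$ can be replaced by any constant larger than one. As a consequence, we attain their bound for every splitting simultaneously, and we handle unknown $G$ and $L$ at an additive cost independent of $T$. For general growth $\|g_t\|\le\lambda(\|w_t\|)$ we obtain a rate governed by $\int\lambda(r)^2\,dr/r$, with a matching lower bound for polynomial $\lambda$. Finally, we answer their question on dynamic regret: against linear losses, their dynamic bound can be attained only up to a factor $\tilde\Theta(T^{1/4})$.

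## 1. Online Learning

We study online convex optimization over a closed convex set $W\ni 0$ in a Hilbert space. On round $t$ a learner plays $w_t\in W$ and then observes a subgradient $g_t$ of a convex loss at $w_t$. Its regret against $u\in W$ is at most the linearized regret
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle ,$$
and we work with this quantity throughout. We want to control it when $W$ is unbounded and the gradients grow as the learner moves away from the origin.

When a bound $G\ge\|g_t\|$ is known, the optimal guarantee with constant regret at the origin is of order $G\|u\|\sqrt{T\log(1+\|u\|T)}$ (Streeter and McMahan, 2012; Orabona and Pál, 2016). When $G$ is unknown, an additive penalty appears (Cutkosky, 2019; Mhammedi and Koolen, 2020). Cutkosky and Mhammedi (2024) achieve
$$R_T(u)\le\tilde O\Big(\|u\|\sqrt{\textstyle\sum_t\|g_t\|^2}+\|u\|^2+\max_t\|g_t\|^2\Big),$$
and further algorithms for unknown $G$ are given by Zhao et al. (2026) and Grand-Clément et al. (2026). A bound of this form charges $u$ for every gradient, including those observed far from $u$. It can therefore be vacuous when gradients grow with $\|w_t\|$. In stochastic optimization, one can avoid this by showing that the iterates stay near a minimizer (Ivgi et al., 2023). An adversary, however, can draw the learner as far out as it likes.

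The closest work to ours is that of Jacobsen and Cutkosky (2023), who build on a condition of Telgarsky (2022). They consider *quadratically bounded* sequences, for which $\|g_t\|\le G_t+L_t\|w_t\|$. We call any such choice of non-negative $(G_t,L_t)_{t\le T}$ a *splitting*. Their algorithm is given $G_{\max}$ and $L_{\max}$, and chooses online a splitting with $G_t\le G_{\max}$ and $L_t\le L_{\max}$. For that splitting, their main theorem (Theorem 2.2, in the full form of their Appendix B) gives
$$R_T(u)\le O\Big(\epsilon G_{\max}+\|u\|\sqrt{(G_{\max}^2+G^2_{1:T})F}+\|u\|G_{\max}F+\|u\|^2\sqrt{L_{\max}^2+L^2_{1:T}}\Big),\tag{1}$$
where $F=\log(1+\|u\|\,n\log^2(n)/\epsilon)$ and $n=\sqrt{4+G^2_{1:T}/G^2_{\max}}$. To our knowledge, (1) is still the best guarantee in this setting. They leave open how to choose the splitting, and suggest that choosing it optimally would require information about $\|u\|$.

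In Section 2 we prove a regret bound for arbitrary gradient sequences whose leading term ignores distant iterates. It implies (1) for the best splitting in hindsight, chosen separately for each $u$. It also covers unknown $G_{\max}$ and $L_{\max}$, as well as faster growth, and we give lower bounds for both extensions. Section 3 applies the result to saddle-point problems. Section 4 determines the trade-off between static and dynamic regret for quadratically bounded sequences.

**Notations.** We write $G^2_{1:T}=\sum_{t\le T}G_t^2$ and $(x)_+=\max\{x,0\}$. The Bregman divergence is $D_f(y|x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. An integral $\int_a^b$ with $b<a$ is zero. The notation $O(\cdot)$ hides constants, which may depend on the parameters $q$ and $p$ introduced below, and $\tilde O(\cdot)$ also hides logarithms. Algorithms are deterministic, and $g_t$ may depend on $w_t$.

## 2. Online Learning with Local Gradient Bounds

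Consider a large gradient observed at a distant iterate. The learner must respond by regularizing more, but it needs the extra curvature only near that iterate. We therefore divide the space into shells and give each shell its own regularizer, which vanishes on a slightly smaller ball. A comparator inside that ball pays nothing for it.

Fix $\epsilon>0$ and $q\in(1,2]$, and set
$$r_j=\epsilon q^j\quad(j\in\mathbb Z),\qquad \sigma=\frac{q-1}{2q^2},\qquad \kappa=\frac4{\sigma^2}.$$
Let $H_j$ be the Huber function with $H_j(s)=s^2/(4r_j)$ for $0\le s\le 2r_j$ and $H_j(s)=s-r_j$ for $s\ge2r_j$. Define
$$\phi_j(w)=H_j\big((\|w\|-r_{j-2})_+\big),\qquad \chi_j(w)=H_j(\|w\|).$$
The function $\phi_j$ serves the shell $r_{j-1}<\|w\|\le r_j$. The function $\chi_m$ serves an innermost ball $\|w\|\le r_m$, which we call the *core* and which shrinks over time. The algorithm also takes a function $h$, which is a guess for how the gradients grow. The guess is allowed to be wrong.

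> **Algorithm 1: Shell-wise Regularization**
>
> **Input:** $\epsilon>0$, $q\in(1,2]$, a non-decreasing $h:[0,\infty)\to(0,\infty)$.
>
> **Initialize:** $\theta_1=0$, and $a_{j,1}=h(r_j)$ for all $j\in\mathbb Z$.
>
> **For** $t=1,2,\dots$
> 1. Set the core index $m_t=\max\{j\le0:\ r_ja_{j,t}\le\epsilon h(0)/(1+j^2)\}$.
> 2. Set $\psi_t=\kappa\big(a_{m_t,t}\,\chi_{m_t}+\sum_{j>m_t}a_{j,t}\,\phi_j\big)$.
> 3. Play $w_t\in\arg\min_{w\in W}\langle\theta_t,w\rangle+\psi_t(w)$ and observe $g_t$.
> 4. Let $j_t=\min\{j\ge m_t:\|w_t\|\le r_j\}$ be the *level* of the round.
> 5. If $\|g_t\|\le a_{j_t,t}$, *accept* the round and set $\theta_{t+1}=\theta_t+g_t$. Otherwise *skip* it and set $\theta_{t+1}=\theta_t$.
> 6. Set $a_{j_t,t+1}=\sqrt{a_{j_t,t}^2+\|g_t\|^2}$, and leave the other weights unchanged.

Only the weights of visited levels need to be stored. When $W=\mathbb R^d$, the iterate $w_t$ is a non-negative multiple of $-\theta_t$, and its norm solves a monotone piecewise-linear scalar equation.

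The following theorem makes no assumption on the gradients. All results of this section are proved in Appendix A.

**Theorem 2.1.** *Let $g_1,\dots,g_T$ be arbitrary. Let $V_j=\sum_{t:j_t=j}\|g_t\|^2$ and $\Gamma_j=\max_{t:j_t=j}\|g_t\|$, both zero if level $j$ is never visited. Then for every $u\in W$, Algorithm 1 guarantees*
$$R_T(u)\le3\kappa\,\epsilon h(0)+(\kappa+5)\|u\|\sum_{j\in J(u)}\sqrt{h(r_j)^2+V_j}+10E_T,$$
*where*
$$J(u)=\{j\ge m_{T+1}:\ r_j<q^2\|u\|\},\qquad E_T=\sum_{j:\ \Gamma_j>h(r_j)}r_j\Gamma_j .$$

The term $E_T$ is the price of a wrong guess. It vanishes if $\|g_t\|\le h(\|w_t\|)$ for all $t$, and otherwise it counts each level once, however often the guess fails there. The set $J(u)$ has logarithmic size (see Lemma A.2), so the Cauchy–Schwarz inequality gives
$$R_T(u)\le\tilde O\Bigg(\|u\|\sqrt{\sum_{t:\ \|w_t\|<q^2\|u\|}\|g_t\|^2}\;+\;\|u\|\,h(q^2\|u\|)+\epsilon h(0)+E_T\Bigg).\tag{2}$$

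Here is the reason the theorem holds. On a round of level $j$, the regularizer has curvature of order $a_{j,t}/r_j$ near $w_t$. The stability term of Follow the Regularized Leader is therefore of order $r_j\|g_t\|^2/a_{j,t}$. Step 6 raises the weight by about $\|g_t\|^2/a_{j,t}$, and $\phi_j$ is of order $r_j$ near $w_t$. So the increase of the regularizer cancels the stability term. The cancellation fails only in the core, and Step 1 keeps the total cost of the core summable.

Several ingredients come from earlier work. Paying for stability with the growth of the regularizer follows Jacobsen and Cutkosky (2022, 2023). The weights are those of AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011). Step 5 is a per-level variant of the clipping of Cutkosky (2019). Zhang and Cutkosky (2022) use Huber-type penalties to cancel iterate-dependent terms, and grids of radii appear in ensemble methods such as that of Foster et al. (2017). The new step is to assign each gradient to the shell where it was observed, and to make that shell's regularizer vanish on smaller comparators.

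### 2.1 Quadratically bounded sequences

Algorithm 1 never chooses a splitting, so the analysis is free to use any one.

**Theorem 2.2.** *Run Algorithm 1 with $q=2$ and $h(r)=\gamma_0+\gamma r^p$, where $\gamma_0>0$, $\gamma\ge0$ and $p\ge1$. Then for every $u\in W$ and every splitting $(G_t,L_t)$,*
$$R_T(u)\le O\Big(\epsilon\gamma_0+\|u\|\sqrt{G^2_{1:T}F}+\|u\|\gamma_0F+\|u\|^2\sqrt{L^2_{1:T}}+\gamma\|u\|^{p+1}+E_T\Big),$$
*where $F=\log(1+\|u\|\,n\log^2(n)/\epsilon)$ and $n=\sqrt{4+G^2_{1:T}/\gamma_0^2}$. Moreover, suppose that $\|g_t\|\le G_{\max}+L_{\max}\|w_t\|$ for all $t$.*

*(a) If $p=1$, $\gamma_0=G_{\max}$ and $\gamma=L_{\max}$, then $E_T=0$. Hence (1) holds for all splittings simultaneously.*

*(b) If $p>1$ and $\gamma>0$, then whatever the values of $G_{\max}$ and $L_{\max}$,*
$$E_T\le O\Big(\gamma\,(G_{\max}/\gamma)^{\frac{p+1}p}+\gamma\,(L_{\max}/\gamma)^{\frac{p+1}{p-1}}\Big).$$

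Part (a) uses the same prior knowledge as (1) and loses no logarithmic factor. The freedom to choose the splitting in hindsight can improve the guarantee polynomially. For example, let $\epsilon=G_{\max}=L_{\max}=1$, and suppose that $\|g_t\|=\|w_t\|=1$ on all but $O(1)$ rounds, with $\|g_t\|=O(1)$ on the rest. Any one splitting has $G^2_{1:T}=\Omega(T)$ or $L^2_{1:T}=\Omega(T)$. So the right side of (1) is $\Omega(T^{1/4})$ at $\|u\|=T^{-1/4}$, or it is $\Omega(T)$ at $\|u\|=T^{1/4}$. Part (a) gives $\tilde O(1)$ and $\tilde O(T^{3/4})$ at these two radii.

Part (b) needs no prior knowledge. With $p=3$ and $\epsilon=\gamma_0=\gamma=1$, any sequence satisfying $\|g_t\|\le G+L\|w_t\|$ has
$$R_T(u)\le\tilde O\big(G\|u\|\sqrt T+L\|u\|^2\sqrt T+1+\|u\|^4+G^{4/3}+L^2\big).$$
The pair of penalties $\|u\|^{p+1}$ and $G^{(p+1)/p}$ is the one that Cutkosky and Mhammedi (2024) found for Lipschitz losses. The penalty in $L$ is new. An argument in the style of their lower bound shows that its exponent is optimal.

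**Proposition 2.3.** *Let $p>1$ and $C,\zeta>0$. Suppose an algorithm on $\mathbb R$ guarantees*
$$R_T(u)\le C\big(1+|u|\sqrt T\log(e+|u|T)+Lu^2\sqrt T+|u|^{p+1}+L^\zeta\big)$$
*for all $T$, $u$ and $L\ge0$, on every sequence with $|g_t|\le1+L|w_t|$. Then $\zeta\ge\frac{p+1}{p-1}$.*

### 2.2 Arbitrary growth

**Definition 2.4.** Let $\lambda:[0,\infty)\to(0,\infty)$ be non-decreasing. A sequence is *$\lambda$-bounded* if $\|g_t\|\le\lambda(\|w_t\|)$ for all $t$. We write
$$I(a,b)=\int_a^b\lambda(r)^2\,\frac{dr}r .$$

**Theorem 2.5.** *Let the sequence be $\lambda$-bounded, and let $\rho\ge0$ be such that $\lambda(r)\le h(r)$ for all $r\ge\rho$. Then for every $u\in W$, Algorithm 1 guarantees*
$$R_T(u)\le O\Big(\|u\|\sqrt{T\,I(\alpha_T,q^3\|u\|)}+\|u\|\int_{\alpha_T}^{q^3\|u\|}h(r)\frac{dr}r+\epsilon h(0)+\rho\lambda(\rho)\Big).$$
*Here $\alpha_T=c_q\epsilon/(n\log^2n)$ and $n=2+(h(\epsilon)+\lambda(\epsilon)\sqrt T)/h(0)$, and $c_q>0$ depends only on $q$.*

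The algorithm need not know $\lambda$. The leading term depends on the guess only through $\alpha_T$, and the other terms grow at most logarithmically in $T$. For instance, the single choice $h(r)=e^r$ covers every polynomial $\lambda$, of unknown degree and with unknown coefficients.

The same integral appears in a lower bound. We state it on $\mathbb R$; in higher dimensions the same adversary works along any fixed direction.

**Theorem 2.6.** *Suppose an algorithm on $\mathbb R$ has $R_T(0)\le\epsilon\lambda(0)$ on all $\lambda$-bounded sequences. Let $0<\alpha\le\epsilon$ and $U\ge128\alpha$ satisfy $I(\alpha,U)\le T(\lambda(0)\alpha/\epsilon)^2$. Then on some $\lambda$-bounded sequence,*
$$R_T(U)\ge\frac U{33}\sqrt{T\,I(\alpha,U/128)} .$$

**Corollary 2.7.** *Suppose that $\lambda(2r)\le C\lambda(r)$ for all $r$ and that $\lambda(\epsilon)\le C\lambda(0)$. Let $U\ge256\epsilon$ and $I(\epsilon/T,U)\le T\lambda(0)^2$. Among algorithms on $\mathbb R$ with $R_T(0)\le\epsilon\lambda(0)$, the minimax regret on $\lambda$-bounded sequences against $|u|\le U$ is*
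$$\Theta\Big(U\sqrt{T\,I(\epsilon/T,U)}\Big),$$
*with constants depending only on $C$. One algorithm attains this for all such $U$ and $T$.*

The condition on $I$ says exactly that this rate is at most $\lambda(0)UT$, the regret of always playing $0$. For $\lambda(r)=G+Lr^k$ with fixed $k>0$ and $L\epsilon^k\le G$, the rate is
$$\Theta\Big(GU\sqrt{T\log(UT/\epsilon)}+LU^{k+1}\sqrt T\Big).$$
The lower bound adds information even for $k=1$. The construction of Jacobsen and Cutkosky (2023, Theorem 2.3) exhibits the term $LU^2\sqrt T$ at the single scale $U\asymp G\sqrt T/L$, whereas Corollary 2.7 also covers the scales below it.

## 3. Unconstrained Saddle-point Optimization

Let $\mathcal L$ be convex-concave on $W=\mathcal X\times\mathcal Y$. Run Algorithm 1 with $w_t=(x_t,y_t)$ and $g_t\in\partial_x\mathcal L(w_t)\times\partial_y[-\mathcal L](w_t)$. By the standard reduction (Jacobsen and Cutkosky, 2023, Lemma 3.1), the averaged iterates satisfy
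$$\mathcal L(\bar x_T,y)-\mathcal L(x,\bar y_T)\le R_T(u)/T\qquad\text{for every }u=(x,y)\in W.$$
The bound (1) covers bilinear coupling between $x$ and $y$. Theorem 2.5 allows coupling of any order.

As an example, take the Lagrangian $\mathcal L(x,y)=f_0(x)+\sum_{i=1}^k y_if_i(x)$ on $\mathbb R^d\times\mathbb R^k_{\ge0}$, where the $f_i$ are convex quadratics. If some constraint $f_i$ is not affine, then $\nabla_y\mathcal L$ grows quadratically and (1) does not apply. However, $\|g_t\|\le G+L\|w_t\|^2$ for some $G$ and $L$. Theorem 2.5 with $q=2$, $\epsilon=1$, $h(r)=1+r^3$ and $\rho=\max\{(2G)^{1/3},2L\}$ gives
$$\mathcal L(\bar x_T,y)-\mathcal L(x,\bar y_T)\le\tilde O\Big(\frac{G\|u\|+L\|u\|^3}{\sqrt T}+\frac{1+\|u\|^4+G^{4/3}+L^4}T\Big).$$
This requires no knowledge of $G$, $L$, or the size of the multipliers.

## 4. Dynamic Regret

We now compare against a sequence $\boldsymbol u=(u_1,\dots,u_T)$ in $W$. Write
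$$R_T(\boldsymbol u)=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle,\qquad M=\max_t\|u_t\|,\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
For quadratically bounded convex *functions*, which the learner may query at many points, Jacobsen and Cutkosky (2023, Theorem 4.1) obtain dynamic regret of order
$$\mathcal B(\boldsymbol u)=(G+LM)\sqrt{(M^2+MP_T)T},$$
up to logarithms and terms in $\epsilon$. They ask whether the same is possible in the setting of their main theorem, where one assumes only that $\|g_t\|\le G+L\|w_t\|$. It is not. The next two theorems, proved in Appendix B, identify the trade-off that holds instead.

**Theorem 4.1.** *Given $G,L,\epsilon>0$, $T$ and $\beta\in[1,\sqrt T]$, there is an algorithm with the following guarantee. On every sequence with $\|g_t\|\le G+L\|w_t\|$ and for every $\boldsymbol u$ in $W$,*
$$R_T(\boldsymbol u)\le\tilde O\Big(\epsilon G+G\sqrt{(M^2+MP_T)T}+L\sqrt T\Big(\beta M^2+\frac{MP_T}\beta\Big)\Big).$$

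**Theorem 4.2.** *Let $G,L>0$, $\beta\in[1,\sqrt T]$ and $K\in\{1,\dots,T\}$. For every algorithm on $\mathbb R^3$ there is a sequence with $\|g_t\|\le G+L\|w_t\|$ on which at least one of the following holds.*

*(i) A fixed $u$ with $\|u\|=\frac{G\sqrt T}{2\beta L}$ has $R_T(u)\ge\beta L\|u\|^2\sqrt T$.*

*(ii) A sequence $\boldsymbol u$ with $M=\frac GL\sqrt{8T/K}$ and $P_T\le2M(K-1)$ has*
$$R_T(\boldsymbol u)\ge\frac{K}{32\beta}LM^2\sqrt T\ \ge\ \frac{L\sqrt T\,(M^2+MP_T)}{64\beta}.$$

Take $K=T$ and $\beta=T^{1/4}$ in Theorem 4.2. In both cases $G\le2LM$, and the regret is $\Omega(T^{1/4})\cdot\mathcal B(\boldsymbol u)$. Conversely, since $P_T\le2MT$, Theorem 4.1 with $\beta=T^{1/4}$ gives regret $\tilde O(\epsilon G+T^{1/4}\mathcal B(\boldsymbol u))$ for all $\boldsymbol u$. So the best possible factor in front of $\mathcal B$ is $\tilde\Theta(T^{1/4})$.

The obstruction is as follows. To compete with a large fixed comparator, the learner must move far from the origin. This lets the adversary produce large gradients, which a small but fast-moving comparator can exploit.

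## 5. Conclusion

Regularizing each shell separately gives a regret bound whose leading term depends only on gradients observed at or below the scale of the comparator. This yields the bound of Jacobsen and Cutkosky (2023) for all splittings at once, and extends it to unknown constants and faster growth.

Some questions remain. We have not optimized constants: $\kappa=256$ when $q=2$. For rapidly growing $\lambda$, such as exponentials, Theorems 2.5 and 2.6 evaluate $I$ at different multiples of the radius, so they do not match. Finally, the algorithm of Theorem 4.1 still needs $G$, $L$ and $T$.

## A. Proofs for Section 2 (Online Learning with Local Gradient Bounds)

Write $b_j=\epsilon h(0)/(1+j^2)$ for the budget in Step 1. Write $a_j=a_{j,T+1}=\sqrt{h(r_j)^2+V_j}$ for the final weights.

The core index $m_t$ exists, because only finitely many weights have changed and $r_jh(r_j)(1+j^2)\to0$ as $j\to-\infty$. It is non-increasing in $t$, because weights never decrease.

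The functions $\phi_j$ and $\chi_j$ are convex and differentiable. Since $H_j$ is non-decreasing and 1-Lipschitz with $H_j(0)=0$,
$$0\le\phi_j\le\chi_j\le\phi_j+r_j,\qquad\phi_j(u)\le\|u\|\cdot\mathbf 1\{r_j<q^2\|u\|\}.\tag{3}$$
The sum defining $\psi_t$ has finitely many nonzero terms on any bounded set. All weights are at least $h(0)>0$, so $\psi_t(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Hence the minimum in Step 3 is attained.

### A.1 Supporting lemmas

**Lemma A.1.** *Let $r=r_j$. Suppose that either $f=\phi_j$ and $r_{j-1}<\|x\|\le r$, or $f=\chi_j$ and $\|x\|\le r$. Then for any $y$, with $s=\|y-x\|$,*
$$\kappa D_f(y|x)\ge s\min\Big\{\frac s{\sigma r},1\Big\}.$$
*In the first case, $s\le\sigma r$ also implies $\kappa f(y)\ge r$.*

*Proof.* Note that $\sigma\le1/8$ and $r_{j-1}-r_{j-2}=2\sigma r$. Let $\|z-x\|\le\sigma r$, so that $\|z\|<2r$.

If $f=\chi_j$, then $\nabla^2f(z)$ is $1/(2r)$ times the identity.

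If $f=\phi_j$, then $d=\|z\|-r_{j-2}$ lies in $(\sigma r,2r)$. Thus $f(z)=d^2/(4r)\ge\sigma^2r/4=r/\kappa$, which is the last claim. The Hessian at $z$ has eigenvalue $1/(2r)$ along $z$, and eigenvalue $d/(2r\|z\|)$ on the orthogonal complement. Since $\sigma r+r_{j-2}\le r$,
$$\frac d{\|z\|}=\frac d{d+r_{j-2}}\ge\frac{\sigma r}{\sigma r+r_{j-2}}\ge\sigma .$$

So in both cases $f$ is $\frac\sigma{2r}$-strongly convex on the ball of radius $\sigma r$ about $x$. For $s\le\sigma r$ this gives $\kappa D_f(y|x)\ge\kappa\sigma s^2/(4r)=s^2/(\sigma r)$.

For $s>\sigma r$, let $z$ be the point of the segment $[x,y]$ at distance $\sigma r$ from $x$. The function $D_f(\cdot|x)$ is convex and vanishes at $x$, so $\kappa D_f(y|x)\ge\frac s{\sigma r}\,\kappa D_f(z|x)\ge s$. ∎

**Lemma A.2.** *There is a constant $c_q\in(0,\frac12]$ with the following property. Let $j\ge m_{T+1}$ and $n\ge2$. If $j\ge0$ or $a_{j+1}\le nh(0)$, then $r_j\ge c_q\epsilon/(n\log^2n)$.*

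*Proof.* For $j\ge0$ the claim holds because $r_j\ge\epsilon$ and $n\log^2n>\frac12$.

For $j<0$ we have $m_{T+1}<j+1\le0$, so $r_{j+1}a_{j+1}>b_{j+1}\ge b_j$. This gives $q^{|j|}<qn(1+j^2)$. Since $1+j^2=O(q^{|j|/2})$, it follows that $|j|=O(\log n)$. Substituting back gives $q^{|j|}=O(n\log^2n)$. ∎

To obtain (2), let $V(u)$ be the sum under its square root, so that $\sum_{j\in J(u)}V_j\le V(u)$. Write $m=m_{T+1}$. If $|J(u)|\ge2$ and $m<0$, then $m+1\in J(u)$ and $a_{m+1}\le h(\epsilon)+\sqrt{V(u)}$. Lemma A.2 with $n=2+(h(\epsilon)+\sqrt{V(u)})/h(0)$ therefore shows that, in all cases,
$$|J(u)|=O\big(\log(2+\|u\|/\epsilon)+\log n\big).$$

### A.2 Proof of Theorem 2.1

Let $\bar g_t=g_t$ on accepted rounds and $\bar g_t=0$ on skipped rounds. Let $\Phi_t(w)=\langle\theta_t,w\rangle+\psi_t(w)$.

We begin with the standard decomposition for Follow the Regularized Leader. Since $\Phi_1(w_1)=0$ and $\Phi_{T+1}(w_{T+1})\le\Phi_{T+1}(u)$,
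$$\sum_{t=1}^T\langle\bar g_t,w_t-u\rangle\le\psi_{T+1}(u)+\sum_{t=1}^T\delta_t,\qquad\delta_t=\langle\bar g_t,w_t\rangle+\Phi_t(w_t)-\Phi_{t+1}(w_{t+1}).\tag{4}$$

Fix $t$, and write
$$r=r_{j_t},\qquad a=a_{j_t,t},\qquad\Delta_t=a_{j_t,t+1}-a,\qquad s=\|w_{t+1}-w_t\|.$$
Let $f=\phi_{j_t}$ if $j_t>m_t$, and $f=\chi_{j_t}$ if $j_t=m_t$. By the optimality of $w_t$ and the convexity of the other summands of $\psi_t$,
$$\Phi_t(w_{t+1})-\Phi_t(w_t)\ge D_{\psi_t}(w_{t+1}|w_t)\ge\kappa aD_f(w_{t+1}|w_t).$$
Therefore
$$\delta_t\le S_t-(\psi_{t+1}-\psi_t)(w_{t+1}),\qquad S_t=\|\bar g_t\|s-\kappa aD_f(w_{t+1}|w_t).$$

Lemma A.1 applies with $x=w_t$. As $\|\bar g_t\|\le a$, it shows that $S_t\le0$ if the round is skipped or $s>\sigma r$. In the remaining case the round is accepted, so $a_{j_t,t+1}\le\sqrt2a$ and $\|g_t\|^2=\Delta_t(a_{j_t,t+1}+a)\le3a\Delta_t$. Hence
$$S_t\le\|g_t\|s-\frac{as^2}{\sigma r}\le\frac{\sigma r\|g_t\|^2}{4a}\le r\Delta_t.\tag{5}$$

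**Rounds outside the core.** Suppose $j_t>m_t$. The weight of the core is unchanged, so $m_{t+1}=m_t$ and $\psi_{t+1}-\psi_t=\kappa\Delta_t\phi_{j_t}\ge0$. If the round is skipped or $s>\sigma r$, this already gives $\delta_t\le0$. Otherwise Lemma A.1 gives $\kappa\Delta_t\phi_{j_t}(w_{t+1})\ge r\Delta_t$, and $\delta_t\le0$ follows from (5).

**Rounds in the core.** Fix $m\le0$ and consider the rounds with $j_t=m_t=m$. Each of them starts with $r_ma_{m,t}\le b_m$. After the last accepted one, the weight is at most $\sqrt2b_m/r_m$. So the increments $\Delta_t$ of the accepted rounds sum to at most $\sqrt2b_m/r_m$. By (5), the terms $S_t$ of all these rounds sum to at most $\sqrt2b_m$.

On such a round, $\psi_{t+1}\ge\psi_t$ unless $m_{t+1}<m$. That happens at most once, and only if $m>m_{T+1}$. When it does, (3) gives
$$\psi_{t+1}-\psi_t\ge\kappa a_{m,t}(\phi_m-\chi_m)\ge-\kappa b_m .$$
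Combining the two kinds of rounds,
$$\sum_{t=1}^T\delta_t\le\sqrt2\sum_{m\le0}b_m+\kappa\sum_{m_{T+1}<m\le0}b_m .$$

**The comparator term.** By (3) and the definition of $m_{T+1}$,
$$\psi_{T+1}(u)\le\kappa b_{m_{T+1}}+\kappa\|u\|\sum_{j\in J(u)}a_j .$$
We have $\sum_{m\le0}b_m\le(1+\pi^2/6)\epsilon h(0)$ and $\kappa\ge256$. So (4) yields
$$\sum_{t=1}^T\langle\bar g_t,w_t-u\rangle\le3\kappa\,\epsilon h(0)+\kappa\|u\|\sum_{j\in J(u)}a_j.\tag{6}$$

**Skipped rounds.** Let $t_1<\dots<t_k$ be the skipped rounds of level $j$, with $k\ge1$. Then $j\ge m_{T+1}$ and $\Gamma_j>a_{j,t_k}\ge h(r_j)$. For $i<k$, Step 6 gives $a_{j,t_{i+1}}\ge\max\{\|g_{t_i}\|,\sqrt2a_{j,t_i}\}$. It follows that
$$\|g_{t_i}\|\le a_{j,t_{i+1}}\le2^{-(k-1-i)/2}\,\Gamma_j .$$
Summing, and including round $t_k$, gives $\sum_{i\le k}\|g_{t_i}\|\le5\Gamma_j$. These rounds therefore add at most $5\Gamma_j(r_j+\|u\|)$ to the regret.

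If $j\in J(u)$, then $\Gamma_j\|u\|\le a_j\|u\|$. Otherwise $\|u\|\le r_j$. So all skipped rounds together add at most $10E_T+5\|u\|\sum_{j\in J(u)}a_j$. Adding this to (6) proves the theorem. ∎

### A.3 Proof of Theorem 2.2

Let $d_j=\gamma r_j^p+r_j\sqrt{L^2_{1:T}}$. On a round of level $j$ we have $\|g_t\|\le G_t+L_tr_j$. Minkowski's inequality gives
$$a_j\le\gamma_0+\Big(\sum_{t:j_t=j}G_t^2\Big)^{1/2}+d_j\le2n\gamma_0+d_j.\tag{7}$$
Let $J_1=\{j\in J(u):d_j\le n\gamma_0\}$. For $j\in J(u)\setminus J_1$, (7) gives $a_j\le3d_j$. On $J_1$ we use the first inequality of (7) and Cauchy–Schwarz. Thus
$$\sum_{j\in J(u)}a_j\le\gamma_0|J_1|+\sqrt{|J_1|\,G^2_{1:T}}+3\sum_{j\in J(u)}d_j .$$
The radii in $J(u)$ are below $4\|u\|$ and have ratio $2$, so
$$\sum_{j\in J(u)}d_j\le2\gamma(4\|u\|)^p+8\|u\|\sqrt{L^2_{1:T}} .$$

It remains to show that $|J_1|=O(F)$. For $j\in J_1$, (7) and $d_{j+1}\le2^pd_j$ give $a_{j+1}\le(2+2^p)n\gamma_0$. Let $\alpha=\epsilon/(n\log^2n)$. By Lemma A.2, $r_j\in[c\alpha,4\|u\|)$ for a constant $c>0$ depending only on $p$. If $4\|u\|\le c\alpha$, then $J_1$ is empty. Otherwise
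$$|J_1|\le1+\log_2\frac{4\|u\|}{c\alpha}=O\big(\log(1+\|u\|/\alpha)\big)=O(F).$$
Theorem 2.1 now gives the first claim.

Under the additional assumption, $\Gamma_j\le G_{\max}+L_{\max}r_j$ for all $j$. In case (a) the right side equals $h(r_j)$, so $E_T=0$.

In case (b), let
$$\rho=\max\big\{(2G_{\max}/\gamma)^{1/p},\ (2L_{\max}/\gamma)^{1/(p-1)}\big\}.$$
For $r\ge\rho$ we have $G_{\max}+L_{\max}r\le\gamma r^p$. So only levels with $r_j<\rho$ contribute to $E_T$, and
$$E_T\le2\rho(G_{\max}+L_{\max}\rho)\le2\gamma\rho^{p+1}.\qquad∎$$

### A.4 Proof of Proposition 2.3

Let $T$ be large, let $U=(T/4C)^{1/p}$, and play $g_t=-1$. If $w_t<U/2$ for all $t\le T$, then $R_T(U)\ge UT/2$. But the guarantee with $L=0$ gives $R_T(U)\le UT/4+o(UT)$. So there is a first round $t\le T$ with $w_t\ge U/2$.

On that round play $g_t=2T$ instead, and play zero afterwards. This sequence is admissible with $L=4T/U$, and it has $R_T(0)\ge TU-TU/2$. The guarantee at $u=0$ gives
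$$TU/2\le C\big(1+(4T/U)^\zeta\big).$$
The left side is of order $T^{(p+1)/p}$ and the right side is of order $T^{\zeta(p-1)/p}$. Letting $T\to\infty$ proves the claim. ∎

### A.5 Proof of Theorem 2.5

If $m_{T+1}<0$, then $a_{m_{T+1}+1}\le h(\epsilon)+\lambda(\epsilon)\sqrt T\le nh(0)$. So Lemma A.2 gives $r_{m_{T+1}}\ge\alpha_T$ in all cases.

Let $T_j$ be the number of rounds of level $j$. Then $a_j\le h(r_j)+\lambda(r_j)\sqrt{T_j}$, and Cauchy–Schwarz gives
$$\sum_{j\in J(u)}a_j\le\sum_{j\in J(u)}h(r_j)+\Big(T\sum_{j\in J(u)}\lambda(r_j)^2\Big)^{1/2}.$$
Any non-decreasing $f\ge0$ satisfies $f(r_j)\log q\le\int_{r_j}^{r_{j+1}}f(r)\,dr/r$. Hence
$$\sum_{j\in J(u)}f(r_j)\le\frac1{\log q}\int_{\alpha_T}^{q^3\|u\|}f(r)\frac{dr}r .$$
We apply this to $f=h$ and to $f=\lambda^2$.

Finally, $\Gamma_j\le\lambda(r_j)$, so only levels with $r_j<\rho$ contribute to $E_T$. Thus $E_T\le\frac q{q-1}\rho\lambda(\rho)$, and Theorem 2.1 completes the proof. ∎

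### A.6 Proof of Theorem 2.6

We use the view of the learner as a bettor (Streeter and McMahan, 2012; Orabona and Pál, 2016). Its wealth after round $t$ is
$$X=\epsilon\lambda(0)-\sum_{\tau\le t}g_\tau w_\tau .$$
Any $\lambda$-bounded prefix can be padded with zeros to length $T$, so $X\ge0$ after every such prefix. The adversary runs one phase for each of a geometric sequence of radii. Each phase rewards the comparator while limiting the learner's wealth.

**Parameters.** Let $\rho_1<\dots<\rho_N$ be those numbers $8^{-k}U/128$, with $k\ge0$ an integer, that are at least $\alpha$. Let $\lambda_i=\lambda(\rho_i)$ and $Q=\sum_i\lambda_i^2$. The intervals $[\rho_i/8,\rho_i]$ cover $[\alpha,U/128]$, and the intervals $[\rho_i,8\rho_i]$ lie in $[\alpha,U]$. By monotonicity,
$$I(\alpha,U/128)\le Q\log8\le I(\alpha,U).\tag{8}$$
Let $\mu=\sqrt{2Q/T}$. Since $\log8>2$, the hypothesis gives $\mu\le\lambda(0)\alpha/\epsilon\le\lambda(0)$. Define
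$$\nu_i=\mu/\lambda_i\le1,\qquad s_i=\lambda_i^2/\mu,\qquad B_i=\rho_is_i .$$
Then $\mu/s_i=\nu_i^2$ and $B_{i+1}\ge8B_i$. Also $B_1\ge\alpha\lambda(0)^2/\mu\ge\epsilon\lambda(0)$, which is the initial wealth.

**Phase $i$.** Suppose the phase starts with wealth $X_0\le B_i$, and let $Y=X+2B_i-X_0$. Then $Y$ starts at $2B_i$, and $Y\ge B_i$ after any admissible move. Let $\Theta$ be minus the sum of the gradients played so far in the phase. Consider the potential
$$Z=\log\frac Y{2B_i}-\frac{2\Theta}{s_i},$$
which starts at $0$. We claim that on each round the adversary can decrease $Z$ by at least $\nu_i^2$, while $Y$ at most doubles.

- Suppose $|w_t|\le\rho_i$. Play $g_t=-\mu$. Then $Y$ is multiplied by at most $1+\mu\rho_i/B_i=1+\nu_i^2$, and $2\Theta/s_i$ increases by $2\nu_i^2$. So $Z$ decreases by at least $\nu_i^2$.

- Suppose $|w_t|>\rho_i$. Both moves $g_t=-\xi\lambda_i$ with $\xi=\pm1$ are admissible. They multiply $Y$ by $1+\xi z$, where $z=\lambda_iw_t/Y$. Both outcomes are positive, so $|z|<1$. Let $\xi$ be random with mean $\nu_i$. The concave function $z\mapsto\mathbb E\log(1+\xi z)$ is maximized on $[-1,1]$ at $z=\nu_i$, so
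$$\mathbb E\log(1+\xi z)\le\mathbb E\log(1+\xi\nu_i)\le\nu_i^2 .$$
The expected increase of $2\Theta/s_i$ is $2\nu_i\lambda_i/s_i=2\nu_i^2$. So one of the two signs decreases $Z$ by at least $\nu_i^2$, and the adversary plays it.

The phase ends as soon as $Y\ge4B_i$, or after $\lceil\nu_i^{-2}\rceil$ rounds. If it lasts $k$ rounds, then at its end
$$\frac{2\Theta}{s_i}\ge k\nu_i^2+\log\frac Y{2B_i}\ge\min\{\log2,\ 1-\log2\}>\frac14 .$$
Thus $\Theta\ge s_i/8$. Also $X\le Y<8B_i$, so the next phase, if there is one, starts with wealth at most $B_{i+1}$.

**Total regret.** The phases use at most $\sum_i2\nu_i^{-2}=2Q/\mu^2=T$ rounds. We pad the remaining rounds with zeros. Since $8B_N=Us_N/16$,
$$R_T(U)\ge\frac U8\sum_is_i-8B_N\ge\frac U{16}\sum_is_i=\frac U{16}\sqrt{\frac{TQ}2}.$$
The theorem follows from (8) and $16\sqrt{2\log8}<33$. ∎

### A.7 Proof of Corollary 2.7

In this proof constants may depend on $C$. Write $I_T=I(\epsilon/T,U)$. The doubling condition gives $I(U/128,8U)=O(I(U/256,U/128))$. Since $U\ge256\epsilon$, it follows that
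$$I(\epsilon,8U)=O\big(I(\epsilon,U/128)\big),\qquad I(\epsilon,U)\ge\lambda(0)^2.\tag{9}$$

*Upper bound.* Run Algorithm 1 with $q=2$, $h=\lambda$, and $\epsilon/(3\kappa)$ in place of $\epsilon$. Theorem 2.1 gives $R_T(0)\le\epsilon\lambda(0)$.

In Theorem 2.5 we have $\rho=0$ and $n=O(\sqrt T)$, so $\alpha_T=\Omega(\epsilon/T)$. By (9) and $\lambda(\epsilon)\le C\lambda(0)$, we get $I(\alpha_T,8U)=O(I_T)$. For the second integral, monotonicity and $I_T\le T\lambda(0)^2$ give
$$\int_{\alpha_T}^{8U}\lambda(r)\frac{dr}r\le\frac{I(\alpha_T,8U)}{\lambda(0)}=O\big(\sqrt{TI_T}\big).$$
Finally $\epsilon\lambda(0)\le U\sqrt{TI_T}$ by (9).

*Lower bound.* Theorem 2.6 with $\alpha=\epsilon$, together with (9), gives regret $\Omega(U\sqrt{T\,I(\epsilon,U)})$. This suffices if $I(\epsilon,U)\ge I(\epsilon/T,\epsilon)$.

Otherwise $I_T\le2C^2\lambda(0)^2\log T$, and there are two cases.

- If $2C^2\log T>\sqrt T$, then $T$ is bounded in terms of $C$. So $I_T=O(I(\epsilon,U))$ by (9), and the same bound suffices.
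- If $2C^2\log T\le\sqrt T$, then Theorem 2.6 applies with $\alpha=\epsilon T^{-1/4}$. In this case $I(\alpha,U/128)\ge\frac14\lambda(0)^2\log T\ge I_T/(8C^2)$. ∎

## B. Proofs for Section 4 (Dynamic Regret)

### B.1 Proof of Theorem 4.1

We use the constraint reduction and the magnitude–direction reduction of Cutkosky and Orabona (2018). The latter was applied to dynamic regret by Jacobsen and Cutkosky (2022). We add a quadratic penalty on the magnitude, which pays for the large gradients seen by the direction learner.

**The direction learner.** We need an algorithm playing $y_t$ in the unit ball such that, for arbitrary vectors $\tilde g_t$ and any $v_1,\dots,v_T$ in the ball with path length $P$,
$$\sum_t\langle\tilde g_t,y_t-v_t\rangle\le A\sqrt{\textstyle\sum_t\|\tilde g_t\|^2},\qquad A=O\big(\sqrt{1+P+\log\log(3T)}\big).\tag{10}$$
The construction is standard (Zinkevich, 2003; Zhang et al., 2018). For each $0\le i\le\lceil\log_2(3T)\rceil$, run projected gradient descent on the ball with step sizes $\eta_t=2^i(\sum_{s\le t}\|\tilde g_s\|^2)^{-1/2}$, ignoring any initial zero gradients. The usual telescoping argument bounds its dynamic regret by
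$$\frac{2+2P}{\eta_T}+\frac12\sum_t\eta_t\|\tilde g_t\|^2\le\big((2+2P)2^{-i}+2^i\big)\sqrt{\textstyle\sum_t\|\tilde g_t\|^2}.$$
Since $P\le2T$, some $2^i$ is within a factor of $2$ of $\sqrt{2+2P}$.

Combine these learners with AdaHedge. With $N\ge2$ experts and arbitrary loss vectors $\ell_t$, it has regret $O\big(\sqrt{\log N\sum_t\|\ell_t\|_\infty^2}\big)$ without knowing their scale (de Rooij et al., 2014; Orabona and Pál, 2018). Here $\|\ell_t\|_\infty\le\|\tilde g_t\|$, which gives (10).

**The algorithm.** Let $\eta=\beta L/\sqrt T\le L$. Obtain $x_t$ from Algorithm 1 on $[0,\infty)$, with $q=2$ and $h(r)=2G+4Lr$. Play the projection $w_t=\Pi_W(x_ty_t)$.

Let $n_t$ be the unit vector in the direction of $x_ty_t-w_t$, or $0$ if that vector vanishes. Send $\tilde g_t=g_t+\|g_t\|n_t$ to the direction learner. Send $z_t=\langle\tilde g_t,y_t\rangle+2\eta x_t$ to Algorithm 1.

Since $0\in W$, we have $\|w_t\|\le x_t$. Therefore $\|\tilde g_t\|\le2G+2Lx_t$ and $|z_t|\le h(x_t)$.

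**The analysis.** The projection satisfies $\langle n_t,w_t-u_t\rangle\ge0$, and Cauchy–Schwarz gives $\langle\tilde g_t,x_ty_t-w_t\rangle\ge0$. Hence $\langle g_t,w_t-u_t\rangle\le\langle\tilde g_t,x_ty_t-u_t\rangle$, and
$$R_T(\boldsymbol u)\le\sum_t\langle\tilde g_t,y_t\rangle(x_t-M)+M\sum_t\langle\tilde g_t,y_t-u_t/M\rangle .$$
The second term is absent if $M=0$.

Since $2x_t(x_t-M)\ge x_t^2-M^2$, the first term is at most
$$\sum_tz_t(x_t-M)+\eta TM^2-\eta\sum_tx_t^2 .$$
By Theorem 2.2(a), $\sum_tz_t(x_t-M)\le\tilde O(\epsilon G+GM\sqrt T+LM^2\sqrt T)$.

By (10) with $P=P_T/M$, the second term is at most
$$2MAG\sqrt T+2MAL\Big(\sum_tx_t^2\Big)^{1/2}\le2MAG\sqrt T+\frac{M^2A^2L^2}\eta+\eta\sum_tx_t^2 .$$
The sums of $x_t^2$ cancel. Substituting $\eta=\beta L/\sqrt T$ and $M^2A^2=\tilde O(M^2+MP_T)$, and using $\beta\ge1$, gives the stated bound. ∎

### B.2 Proof of Theorem 4.2

The adversary adds a constant drift to an orthogonal sequence of the kind used by Abernethy et al. (2008). Split the rounds into $K$ consecutive blocks, each of length at most $\lceil T/K\rceil\le2T/K$. Play $g_t=-Ge_1+z_t$, where $z_t$ satisfies three conditions:

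- $\|z_t\|=L\|w_t\|$;
- $z_t$ is orthogonal to $e_1$ and to the sum of the earlier $z_s$ in the current block;
- $\langle z_t,w_t\rangle\ge0$.

In $\mathbb R^3$ the second condition leaves at least a line, and the third can be met by the choice of sign. The sequence satisfies $\|g_t\|\le G+L\|w_t\|$. With $S=\sum_t\|w_t\|$, we have $\sum_t\langle g_t,w_t\rangle\ge-GS$.

Let $U=G\sqrt T/(2\beta L)$. If $S\le UT/2$, then
$$R_T(Ue_1)\ge GUT-GS\ge\frac{GUT}2=\beta LU^2\sqrt T,$$
which is (i).

Suppose instead that $S>UT/2$. For a block $B$, let $Z_B=\sum_{t\in B}z_t$. By orthogonality and Cauchy–Schwarz,
$$\|Z_B\|=L\Big(\sum_{t\in B}\|w_t\|^2\Big)^{1/2}\ge L\sqrt{\frac K{2T}}\sum_{t\in B}\|w_t\| .$$
Let $M=\frac GL\sqrt{8T/K}$, and set $u_t=-MZ_B/\|Z_B\|$ for $t\in B$. If $Z_B=0$, use any vector of norm $M$ orthogonal to $e_1$. Then $P_T\le2M(K-1)$, and
$$-\sum_t\langle g_t,u_t\rangle=M\sum_B\|Z_B\|\ge2GS .$$
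Consequently
$$R_T(\boldsymbol u)\ge GS>\frac{GUT}2=\frac{G^2T^{3/2}}{4\beta L}=\frac K{32\beta}LM^2\sqrt T .$$
Since $M^2+MP_T\le2KM^2$, this is (ii). ∎
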